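# Full-Likelihood Oracle Efficiency in Multivariate Mixed Models with Nearly Exponentially Many Responses and an Approximately Sparse Random Effects Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal studies often record more outcomes than can be handled in one likelihood. For multivariate generalized linear mixed models, Hui, Müller and Welsh (2018) showed that a penalized approximate pairwise likelihood matches the pairwise oracle estimator when the numbers of responses $K$ and covariates $p$ are fixed. We construct an estimator that is selection consistent and attains the inverse Fisher information of the *full* oracle likelihood, with $n$ individuals and $\log(Kp)=o(n)$. It corrects each pairwise estimate using a neighborhood of responses whose size may grow arbitrarily slowly.

The result covers normal, Poisson, and binary or ordinal logit responses. We assume bounded covariates, parameters and cluster sizes, boundedly many active covariates per response, pairwise identifiability, and a minimum signal condition. The random effects covariance matrix must be well conditioned, with rows whose squared tails vanish uniformly, but the positions of its large entries are unknown. We show that the growth condition on $K$ cannot be relaxed, and that the tail condition is sharp once $K$ is at least proportional to $n$.

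**Keywords:** composite likelihood, Fisher information, mixed models, multivariate longitudinal data, oracle property, variable selection

## 1 Introduction

Panel surveys and biomedical cohorts follow individuals on many outcomes at once. A multivariate generalized linear mixed model (GLMM) links these outcomes through correlated random effects. When a covariate affects some outcomes and not others, the unaffected outcomes help to estimate its effect, as in seemingly unrelated regressions (Zellner, 1962). Realizing the whole of this gain appears to require the full likelihood, which is an integral over the random effects of every response.

Pairwise fitting avoids that integral (Fieuws and Verbeke, 2006; Vasdekis et al., 2014). Hui et al. (2018) combined it with a penalty to obtain the APLES estimator. Their Theorem 1 gives selection consistency and asymptotic normality for fixed $K$ and $p$, with the pairwise likelihood fit of the true model as the benchmark. That benchmark can be far from efficient. In Section 5 it loses essentially the entire gain from joint modeling as $K$ grows.

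Related work treats dimension or efficiency in other settings. Gao and Carroll (2017) and Di Caterina and Ferrari (2021) study composite likelihood selection with a diverging number of parameters. Huang and Ferrari (2017) and Hector and Song (2021) improve efficiency by weighting composite scores. Chen et al. (2026) prove selection consistency for high-dimensional multiresponse linear mixed models, and Cui and Xu (2026) study marginal likelihood with many responses and a fixed number of latent factors.

The closest methodological precedent is the use of neighborhood marginal likelihoods in fully observed graphical models with a known graph (Massam and Wang, 2013; Meng et al., 2014). Those authors show that the asymptotic variance decreases as the neighborhood grows. We borrow their idea, but must learn the neighborhoods and prove that the loss of information vanishes uniformly in $K$. We know of no published result that attains the full information bound in a multivariate GLMM with more responses than individuals.

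Our contributions are as follows.

1. We propose Neighborhood Adjusted Pairwise Likelihood Estimation and Selection (NAPLES).
2. Under the conditions of Section 4.1, we prove an oracle property in which fixed dimensions are replaced by $\log(Kp)=o(n)$, and Godambe information is replaced by Fisher information.
3. We prove that the restrictions on the growth of $K$ and on the covariance tails are sharp.

Our regularity conditions are more specific than those of Hui et al., and the theorem concerns the new estimator rather than APLES.

## 2 Multivariate GLMMs

We observe $n$ independent and identically distributed individuals. For one individual, $X$ collects the cluster size and the covariates $x_j\in\mathbb R^p$ and $z_j\in\mathbb R^q$ at each time $j$. The first element of $x_j$ is one. The random effects $b=(b_1,\dots,b_K)\sim N(0,\Sigma)$ are independent of $X$, and $\Sigma$ has $q\times q$ blocks $\Sigma_{rs}$. Given $(X,b)$, the responses $y_{jk}$ are independent with densities $f(y\mid\eta_{jk},\phi_k)$, where
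$$\eta_{jk}=x_j^T\beta_k+z_j^Tb_k .$$

Each response is of one of three types, which may be mixed:

- normal with identity link and variance $\phi_k$;
- Poisson with log link;
- cumulative logit, including binary logit, with first cutoff zero and gaps $\phi_k$ between successive cutoffs.

Let $\Psi^0$ be the true parameter and $\mathcal D_k=\{1\}\cup\{d:\beta^0_{kd}\ne0\}$. The *oracle model* sets the coefficients outside $\mathcal D_k$ to zero and leaves $\Sigma$ unstructured. Its parameter $\Psi_1$ consists of the remaining coefficients, the $\phi_k$ and $\operatorname{vech}\Sigma$.

For $A\subset[K]=\{1,\dots,K\}$, the responses $y_A$ again follow a multivariate GLMM, whose parameter $\theta$ is a subvector of $\Psi_1$. Write $S_A(\theta)$ for its score and $F_A(\theta\mid X)$ for its information given $X$. At the true value we write $S_A$ and $F_A=E(S_AS_A^T)$. Then $S=S_{[K]}$ and $F=F_{[K]}$ are the score and information of the full oracle likelihood.

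We use $|\cdot|$ for Euclidean and Frobenius norms and for the size of a set. We use $|\cdot|_1$ for the $\ell_1$ norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random quantity.

## 3 Fixed Effects Selection using NAPLES

Fix bounds $M\ge1$ and $s_0$. A parameter value for a set of responses is *admissible* if:

- each response uses at most $s_0$ covariates, counting the intercept;
- its coefficients lie in $[-2M,2M]$;
- the elements of each $\phi_k$ and the eigenvalues of its covariance matrix lie in $[(2M)^{-1},2M]$.

For given supports, the admissible values for $A$ form a compact convex set $\Theta_A$.

The preliminary fits use *grouped* responses $y^*$. Ordinal responses are left unchanged. Normal and Poisson responses are each grouped by a fixed partition into finitely many intervals. Grouping protects against extreme observations among very many responses. It costs no efficiency, because the last step returns to the original data.

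Given supports, a *pairwise fit* estimates $(\beta_k,\phi_k,\Sigma_{kk})$ by maximizing the grouped likelihood of response $k$ over $\Theta_{\{k\}}$. It takes $\Sigma_{rs}$ from the maximizer of the grouped bivariate likelihood over $\Theta_{\{r,s\}}$.

**Definition 1.** *For a threshold $\lambda>0$ and integers $N<n$ and $m\ge2$, the NAPLES estimator $\hat\Psi$ is constructed as follows.*

1. *Selection.* For each $k$, maximize the grouped univariate likelihood over all admissible values. Let $\hat{\mathcal D}_k$ contain the intercept and the coefficients exceeding $\lambda$ in absolute value. Set the other coefficients to zero, and use these supports below.

2. *Pairwise fits.* Compute a pairwise fit $\bar\Psi$ from the first $N$ individuals and a pairwise fit $\tilde\Psi$ from the rest.

3. *Neighborhoods.* Let $t$ be the largest integer with $2(t+1)^t\le m$. Draw arrows from each response $r$ to the $\min(t,K-1)$ other responses with largest $|\bar\Sigma_{rs}|$. Each retained coordinate $u$ belongs to a set $A_0(u)$ of one or two responses. Let $A=A(u)$ be the set reachable from $A_0(u)$ in at most $t$ steps, so that $|A|\le m$.

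4. *Adjustment.* Let $\bar\theta$ and $\tilde\theta$ be the Euclidean projections on $\Theta_A$ of the corresponding subvectors of $\bar\Psi$ and $\tilde\Psi$. Put $\hat F_A=N^{-1}\sum_{i\le N}F_A(\bar\theta\mid X_i)$. Let $g(X,y_A)$ be $\{\hat F_A^{-1}S_A(\bar\theta)\}_u$ clipped to $[-m^2,m^2]$, using the Moore–Penrose inverse if necessary. Set $\hat V_u=(\hat F_A^{-1})_{uu}$ and
$$\hat\Psi_u=\tilde\theta_u+\frac1{n-N}\sum_{i>N}\big\{g(X_i,y_{iA})-E_{\tilde\theta}(g\mid X_i)\big\}.\tag{1}$$

### 3.1 Estimation

Equation (1) is a Le Cam one-step correction with sample splitting (Schick, 1986; van der Vaart, 1998). Step 1 requires at most $Kp^{s_0}$ univariate fits, and Step 2 requires $O(K^2)$ fits of bounded dimension. No integral involves more than $m$ responses, and $m$ may diverge arbitrarily slowly. Our theory takes these maximizations and integrals to be exact.

## 4 Theoretical Properties

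The dimensions $K$ and $p$, the law of $X$ and the parameter $\Psi^0$ may all depend on $n$. The constants $M,s_0,\kappa$ and the function $\rho$ below do not. The letter $C$ denotes constants depending only on $M,s_0,\kappa$ and the grouping.

### 4.1 Oracle Property

We use the following conditions.

**(C1)** Cluster sizes, $q$, numbers of ordinal levels, and the absolute values of covariates and true coefficients are at most $M$. Also $|\mathcal D_k|\le s_0$. The elements of $\phi_k^0$ and the eigenvalues of $\Sigma^0$ lie in $[M^{-1},M]$.

**(C2)** There is $\kappa>0$ with the following property. For every set of one or two responses and all admissible $\vartheta,\vartheta'$, the Kullback–Leibler divergence between the corresponding laws of the grouped responses, averaged over $X$, is at least $\kappa|\vartheta-\vartheta'|^2$.

**(C3)** There is a function $\rho(j)\downarrow0$ such that, for all $r$ and $j$,
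$$\text{the sum of all but the } j \text{ largest of the numbers } |\Sigma^0_{rs}|^2,\ s\neq r, \text{ is at most } \rho(j).\tag{2}$$

**(C4)** $N=o(n)$, $m\to\infty$ and $m^8\log(2Kp)=o(N)$.

**(C5)** $\log(2Kp)=o(n\lambda^2)$, and every nonzero coefficient other than an intercept has absolute value at least $2\lambda$.

Condition (C2) is a uniform identifiability condition that involves only two responses at a time. For fixed $p=s_0$ and a fixed law of $X$, it follows by compactness if the grouped univariate and bivariate models are identifiable with nonsingular information throughout their admissible sets.

Condition (C3) is automatic for bounded $K$. It also holds if $\max_r\sum_s|\Sigma^0_{rs}|^\gamma$ is bounded for some $\gamma<2$, which includes the classes of Bickel and Levina (2008) with bounded radius. It is enough that $(\Sigma^0)^{-1}$ satisfy (C3). Indeed, the condition says that columns are uniformly approximable by vectors with boundedly many nonzero entries. Among matrices of bounded norm, this property is preserved by sums, products and uniform limits in spectral norm, and $\Sigma^0$ is a uniform limit of polynomials in its inverse.

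Sequences satisfying (C4) exist whenever $\epsilon=\log(2Kp)/n\to0$. One may take $N=\lceil n\epsilon^{1/2}\rceil$ and $m=\lceil\epsilon^{-1/20}\rceil$. If the nonzero coefficients are bounded away from zero, then $\lambda=\epsilon^{1/4}$ satisfies (C5).

We first need two facts about the information. All proofs are in the Supplementary Material.

**Lemma 1.** *Under (C1) and (C2), $C^{-1}I\preceq F_A\preceq CI$ for every nonempty $A\subset[K]$.*

Call two responses *$\tau$-linked* if $|\Sigma^0_{rs}|\ge\tau$.

**Lemma 2.** *Assume (C1)–(C3). For each $\varepsilon>0$ there are $\tau>0$ and $R<\infty$, not depending on $n$, $K$ or $u$, with the following property. If $A$ contains all responses within $R$ $\tau$-links of $A_0(u)$, then*
$$E\{(F_A^{-1}S_A)_u-(F^{-1}S)_u\}^2=(F_A^{-1})_{uu}-(F^{-1})_{uu}\le\varepsilon .$$

Thus boundedly many responses carry almost all the information on a given coordinate, even after allowing for every nuisance parameter in the full model. Let $Z=n^{-1/2}\sum_{i=1}^nF^{-1}S_i$, where $S_i$ is the full oracle score of individual $i$. Our main result is the following.

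**Theorem 1.** *Under (C1)–(C5), the NAPLES estimator has the full-likelihood oracle property.*

*(a) Asymptotic normality: for every deterministic sequence of nonzero vectors $a$ with $|a|_1=O(|a|)$,*
$$\frac{n^{1/2}a^T(\hat\Psi_1-\Psi_1^0)}{(a^TF^{-1}a)^{1/2}}\xrightarrow{d}N(0,1).$$

*(b) Selection consistency: $P(\hat{\mathcal D}_k=\mathcal D_k\text{ for all }k)\to1$.*

*(c) Uniform efficiency: there are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ such that, with maxima over all coordinates of $\Psi_1$,*
$$\max_uE\big[\{n^{1/2}(\hat\Psi_u-\Psi_u^0)-Z_u\}^2\,1_{\mathcal E_n}\big]\to0 .$$
*Moreover, $\max_u|\hat V_u-(F^{-1})_{uu}|\to0$ in probability.*

For a fixed model, part (a) gives $n^{1/2}(\hat\Psi_1-\Psi_1^0)\to N(0,F^{-1})$. To compare this with Hui et al., let $\mathcal I$ and $\mathcal J$ be the sensitivity and variability matrices of their pairwise likelihood. Let $G_1$ be the $\Psi_1$ block of the Godambe matrix $G=\mathcal I\mathcal J^{-1}\mathcal I$. Then
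$$F^{-1}\preceq G_1^{-1}\preceq\mathcal I_{11}^{-1}\mathcal J_{11}\mathcal I_{11}^{-1}.\tag{3}$$
This holds because $G_1$ is the covariance of the projection of $S$ on all coordinates of the pairwise score, while $\mathcal I_{11}\mathcal J_{11}^{-1}\mathcal I_{11}$ is the covariance of its projection on the $\Psi_1$ coordinates alone. The middle matrix in (3) is the one displayed in their Theorem 1. The last is the covariance of the pairwise oracle estimator.

### 4.2 Sharpness of the Conditions

Consider the *basic model* with normal responses, two time points, a random intercept, and $x_j=(1,x)^T$, where $x=\pm1$ with equal probabilities. Take $M=8$ and $s_0=2$, and group at the cutpoints $0$ and $1$. We verify (C2) for this model in the Supplementary Material.

**Theorem 2.** *The following hold in the basic model.*

*(a) Suppose $K\to\infty$, $0<\beta_*\le1$ and $n\beta_*^2\le\frac12\log K$. No procedure is selection consistent along all parameter sequences that satisfy (C1), have diagonal $\Sigma^0$, and have nonzero slopes of size at least $\beta_*$.*

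*(b) Suppose $\liminf K/n>0$, and let $\rho$ decrease to a positive limit. No estimator, even one given the true supports, satisfies the conclusion of Theorem 1(a) along all parameter sequences obeying (C1) and (2).*

By part (a), if $\log K$ is proportional to $n$, selection can fail even with signals bounded away from zero. By part (b) and Theorem 1, when $K$ is at least proportional to $n$ and the other conditions hold, full efficiency is attainable over the class (2) if and only if $\rho(j)\to0$. In particular, rows bounded in $\ell_\gamma$ suffice for every $\gamma<2$ and do not suffice for $\gamma=2$.

## 5 Example: One Correlated Pair

Use the design of the basic model, with nonzero intercepts and a nonzero slope for response 1 only. The individual means have conditional covariance $\Gamma=\Sigma+\frac12\operatorname{diag}(\phi_k)$. Let $\Gamma$ have unit diagonal, $\Gamma_{12}=\Gamma_{21}=\omega\in(0,1)$, and zeros elsewhere. Taking $\phi_k=1-\omega$ makes $\Sigma$ positive definite. We enlarge $M$ as needed.

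Since $E(x)=0$, the slopes are orthogonal to all other parameters. NAPLES therefore estimates the nonzero slope with asymptotic variance $1/(\Gamma^{-1})_{11}=1-\omega^2$.

For fixed $K$, the limiting covariance of APLES is the last matrix in (3). To see this, note that on the event of correct selection its first-order condition reads
$$\{n\mathcal I_{11}+o_p(n)\}(\hat\Psi_1-\Psi^0_1)=\partial\ell_{\rm PL}(\Psi^0)/\partial\Psi_1+o_p(n^{1/2}),$$
where $\ell_{\rm PL}$ is the pairwise log-likelihood. The penalty is absorbed in the remainder by the tuning condition of Hui et al.

In this example the slope blocks of $\mathcal I$ and $\mathcal J$ are $Q$ and $Q\Gamma Q$. Here $Q$ is the sum of the inverses of the $2\times2$ principal submatrices of $\Gamma$, each padded with zeros. The APLES variance is therefore
$$\frac{(Q\Gamma Q)_{11}}{Q_{11}^2}=1-\omega^2+\omega^2\Big\{1-\frac1{1+(K-2)(1-\omega^2)}\Big\}^2 .$$
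For $\omega=0.8$ this is $0.53$ at $K=5$ and $0.93$ at $K=50$, against $0.36$ for NAPLES and $1$ for a separate fit. Its ratio to the NAPLES variance is unbounded over $K$ and $\omega$.

The slope block of $G$ is $\Gamma^{-1}$, so $G_1^{-1}$ would give $1-\omega^2$. The covariance displayed in Theorem 1(a) of the accepted manuscript of Hui et al. should therefore be replaced by the last matrix in (3). Their description of APLES as matching the pairwise oracle is unaffected.

## 6 Discussion

Under (C1)–(C5), the information lost by pairwise fitting can be recovered from small groups of responses, even when responses vastly outnumber individuals. The benchmark treats $\Sigma$ as unstructured, so an oracle that also knew zeros of $\Sigma$ could do better.

Three extensions are not covered. The eigenvalue bound excludes a strong factor shared by a diverging number of responses. The number of active covariates per response is bounded. Finally, Theorem 1(a) excludes contrasts spread evenly over a diverging number of coordinates, for which small biases may accumulate.

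## Supplementary Material

### S.1 Preliminaries

We use three properties of the response families, uniformly over admissible $\phi$.

- **(P1)** $\log f$ is smooth in $(\eta,\phi)$ and concave in $\eta$.
- **(P2)** Its derivatives of orders one to three have conditional fourth moments at most $Ce^{C|\eta|}$.
- **(P3)** The grouped cell probabilities are positive, with bounded derivatives of orders one to three.

These are immediate for normal and Poisson responses. For ordinal responses they follow from the identity $\sigma(a)-\sigma(c)=(1-e^{c-a})\sigma(a)\{1-\sigma(c)\}$ for the logistic function $\sigma$. The moment bounds justify the differentiations under the integral below.

We also use two standard facts about a density proportional to $e^{-\Lambda}$, with $\Lambda$ smooth and $\nabla^2\Lambda\succeq M^{-1}I$. First,
$$\operatorname{Var}(G)\le M\,E|\nabla G|^2\tag{4}$$
for smooth $G$ (Brascamp and Lieb, 1976). Second, the Langevin equation $db=-\nabla\Lambda(b)\,dt+\sqrt2\,dB_t$ has a unique global solution and preserves this density.

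By (C1) and (P3), the grouped likelihood of one or two responses is bounded away from zero. Its logarithm has bounded derivatives up to order three. This remains true with $2s_0$ covariates per response.

**Lemma S1.** *Consider one or two responses, fixed sets $\mathcal D_k'\supset\mathcal D_k$ of size at most $2s_0$, and $\nu$ individuals. For $x\ge0$, the following holds with probability at least $1-e^{-x}$. Every admissible $\vartheta$ supported on these sets, whose grouped likelihood is at least that of $\vartheta^0$, satisfies $|\vartheta-\vartheta^0|\le C\{(1+x)/\nu\}^{1/2}$.*

*Proof.* Let $D$ be the supremum of the norm of the centered average score, over the convex hull of the admissible values with these supports. The scores are bounded and Lipschitz in a parameter of bounded dimension. Dudley's entropy bound gives $E(D)\le C\nu^{-1/2}$. The bounded differences inequality then gives $D\le C\{(1+x)/\nu\}^{1/2}$ with probability at least $1-e^{-x}$. The likelihood inequality and (C2) give $\kappa|\vartheta-\vartheta^0|^2\le D|\vartheta-\vartheta^0|$. ∎

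For a set $A$, let $f_\theta$ and $f^c_\theta$ be the densities of $y_A$ and $(y_A,b_A)$ given $X$, in the oracle model. A direction $h$ has components $h_k$ for $(\beta_k,\phi_k)$ and a symmetric matrix component $H$ for the covariance $\Sigma_A$. The complete-data score is
$$U_A[h]=\partial_h\log f^c_\theta=\sum_{k\in A}h_k^Ts_k+\tfrac12\{b_A^T\Sigma_A^{-1}H\Sigma_A^{-1}b_A-\operatorname{tr}(\Sigma_A^{-1}H)\},\tag{5}$$
where $s_k$ is the score of $y_k$ given $b_k$.

**Lemma S2.** *Uniformly in $A$, $X$ and $\theta\in\Theta_A$, with norms taken under $\theta$ given $X$,*
$$\|U_A[h]\|_4+\|\nabla_bU_A[h]\|_2+\|h^TS_A(\theta)\|_4\le C|h|,\qquad\|\partial_h\partial_vf_\theta/f_\theta\|_2\le C|h||v|.$$
*For $|h|=1$, the maps $\theta\mapsto f_\theta^{1/2}$ and $\theta\mapsto h^TS_A(\theta)f_\theta^{1/2}$ are $C$-Lipschitz into $L^2$ of the dominating measure. Consequently $F_A(\theta\mid X)$ is bounded and $C$-Lipschitz in spectral norm.*

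*Proof.* Let $\gamma_j$ be the eigenvalues of $\Sigma_A^{-1/2}H\Sigma_A^{-1/2}$, so that $\sum_j\gamma_j^2\le C|h|^2$. For independent standard normal variables $\zeta_j$,
$$U_A[h]=\sum_kh_k^Ts_k+\tfrac12\sum_j\gamma_j(\zeta_j^2-1),\qquad\partial_h^2\log f^c_\theta=\sum_kh_k^T\dot s_kh_k+\sum_j\gamma_j^2(\tfrac12-\zeta_j^2),$$
where $\dot s_k$ is the derivative of $s_k$ in $(\beta_k,\phi_k)$.

Given $b$, the $s_k$ are independent and centered. By (P2), they and their first derivatives have bounded fourth moments after integrating over $b$. Expanding the fourth power gives $\|U_A[h]\|_4\le C|h|$. Differentiating (5) in $b$ gives the gradient bound. Minkowski's inequality gives $\|\partial_h^2\log f^c_\theta\|_2\le C|h|^2$, and hence $\|\partial_h^2f^c_\theta/f^c_\theta\|_2\le C|h|^2$.

The ratios $\partial_hf_\theta/f_\theta$ and $\partial_h^2f_\theta/f_\theta$ are conditional expectations of their complete-data versions. Jensen's inequality and polarization give the remaining moment bounds. The Lipschitz claims follow by integrating along segments, using $\partial_vf_\theta^{1/2}=\frac12v^TS_A(\theta)f_\theta^{1/2}$ and
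$$\partial_v\{h^TS_A(\theta)f_\theta^{1/2}\}=\big\{\partial_h\partial_vf_\theta/f_\theta-\tfrac12h^TS_A(\theta)\,v^TS_A(\theta)\big\}f_\theta^{1/2}.\qquad∎$$

In Sections S.2 and S.3, expectations are under $\Psi^0$ and we write $\Sigma$ for $\Sigma^0$. Note that $\sum_s|\Sigma_{rs}|^2\le qM^2$ for every $r$.

### S.2 Proof of Lemma 1

The upper bound follows from Lemma S2. For the lower bound we first prove a variance inequality.

For a function $G(X,y^*)$, let $\Delta_kG$ be its oscillation as $y_k^*$ varies with the other arguments fixed. The inequality of Efron and Stein (1981) gives
$$\operatorname{Var}(G\mid X,b)\le\sum_kE\{(\Delta_kG)^2\mid X,b\}.$$
The derivatives of the cell probabilities of $y_k^*$ are bounded and sum to zero. Hence $|\nabla_{b_k}E(G\mid X,b)|\le C\,E(\Delta_kG\mid X,b)$. Applying (4) to the law of $b$ yields
$$\operatorname{Var}(G\mid X)\le C\sum_kE\{(\Delta_kG)^2\mid X\}.\tag{6}$$

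By (C2), the grouped univariate and bivariate information matrices are at least $2\kappa I$ at interior points. Let $\xi_k$ be the grouped score of response $k$, multiplied by its inverse information. Let $\xi_{rs}$ be the $\Sigma_{rs}$ component of the analogous bivariate quantity. Stack these over the responses and pairs in $A$ to form $\xi$. Its entries are bounded and centered given $X$. Marginal scores are conditional expectations of $S_A$, so $E(\xi S_A^T)=I$.

If $\Sigma_{rs}$ is replaced by zero, the bivariate score for that block becomes $\pi_r\pi_s^T$, where $\pi_k=E(\Sigma_{kk}^{-1}b_k\mid X,y_k^*)$. The $\pi_k$ are bounded and centered given $X$. At this parameter value, $\pi_r\pi_s^T$ is orthogonal to both marginal scores. Scores and information matrices are Lipschitz in the parameter, and the inverse information is bounded at both parameter values. Therefore $\xi_{rs}$ is a bounded linear function of $\pi_r\pi_s^T$, plus a function of $(X,y_r^*,y_s^*)$ bounded by $C|\Sigma_{rs}|$.

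Partition a vector $a$ like $\xi$, with $a_{sr}=a_{rs}$. There are then matrices $Q_{rs}$ with $|Q_{rs}|\le C|a_{rs}|$ such that
$$\Delta_r(a^T\xi)\le C|a_r|+C\sum_{s\ne r}|a_{rs}||\Sigma_{rs}|+C\Big|\sum_{s\ne r}Q_{rs}\pi_s\Big|.$$
By the Cauchy–Schwarz inequality, the square of the middle term is at most $C\sum_s|a_{rs}|^2$. By (6), the second moment of the last term obeys the same bound. A second application of (6) gives $\|a^T\xi\|_2\le C|a|$. Hence
$$|a|^2=E(a^T\xi\,S_A^Ta)\le C|a|\,(a^TF_Aa)^{1/2}.\qquad∎$$

### S.3 Proof of Lemma 2

Write $\Pi_A=E(\cdot\mid X,y_A)$ and $\Pi=\Pi_{[K]}$, so that $h^TS_A=\Pi_AU_A[h]$. The next lemma says that distant responses add little to the prediction of a local score. Decay of correlations for continuous Gibbs measures is a classical theme; see Menz (2014). Our version uses the standard synchronous coupling of diffusions, with an averaged cutoff of the kind used by Arveson (1977).

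**Lemma S3.** *Given $k_0$ and $\varepsilon>0$, there are $k_1$, $J$ and $\tau>0$, not depending on $n$ or $K$, with the following property. Every $A$ with $|A|\le k_0$ has a superset $A'$ of size at most $k_1$, lying within $J$ $\tau$-links of $A$, such that for all $h$,*
$$\|(\Pi-\Pi_{A'})U_A[h]\|_2\le\varepsilon|h| .$$

*Proof. Step 1: a cutoff that almost commutes with $\Sigma$.* Fix $\alpha>0$ and an integer $J\ge M/\alpha$. By (C3),
$$\sum_{s\ne r}|\Sigma_{rs}|^21\{|\Sigma_{rs}|<\tau\}\le\bar\rho(\tau):=\inf_j\{j\tau^2+\rho(j)\},$$
and $\bar\rho(\tau)\to0$ as $\tau\to0$.

Start from $A^0=A$ and $a_0=k_0$. Choose $\tau_j$ with $a_j\bar\rho(\tau_j)\le\alpha^2$, and form $A^{j+1}$ by adding to $A^j$ all responses $\tau_j$-linked to it. Then $|A^{j+1}|\le a_{j+1}:=a_j(1+qM^2/\tau_j^2)$. Let $P_j$ be the coordinate projection on the random effects of $A^j$. Bounding the spectral norm by the Frobenius norm gives $\|(I-P_{j+1})\Sigma P_j\|\le\alpha$.

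Put $A'=A^J$, $k_1=a_J$, $\tau=\min_{j<J}\tau_j$ and $W=J^{-1}\sum_{j=1}^JP_j$. The matrix $W$ is scalar on each response block, equals one on $A$, and vanishes off $A'$. With $D_j=P_j-P_{j-1}$,
$$(I-P_j)\Sigma P_j=D_{j+1}\Sigma D_j+D_{j+1}\Sigma P_{j-1}+(I-P_{j+1})\Sigma P_j .$$
The last two terms each have norm at most $\alpha$. The terms $D_{j+1}\Sigma D_j$ have orthogonal domains and orthogonal ranges, so their sum over $j$ has norm at most $M$. The matrix $\Sigma P_j-P_j\Sigma$ is the left side minus its transpose. Thus $\|\Sigma W-W\Sigma\|\le2(M/J+2\alpha)\le6\alpha$. For $\Omega=\Sigma^{-1}$ it follows that
$$\|W\Omega-\Omega W\|\le6M^2\alpha .\tag{7}$$

*Step 2: coupling.* We may assume $A'\ne[K]$. Given $(X,y_{A'})$, the density of $b$ is proportional to
$$\exp\Big\{-\tfrac12b^T\Omega b-\sum_{k\in A'}\Lambda_k(b_k)\Big\},\tag{8}$$
where each $\Lambda_k$ is convex by (P1). Freeze the random effects outside $A'$ at $v$, and then at $v'$. Run the two stationary Langevin diffusions for $b_{A'}$ with the same Brownian motion. Let $e(t)\in\mathbb R^{Kq}$ be their difference, including the constant outer part $v-v'$.

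Write $P=P_J$. The gradients of the $\Lambda_k$ are monotone, and $P$ and $W$ are scalar on blocks. The $\Lambda_k$ therefore make nonpositive contributions to both of the following derivatives:
$$\tfrac12\tfrac d{dt}|Pe|^2\le-\langle Pe,\Omega e\rangle\le-M^{-1}|Pe|^2+M|Pe||v-v'|,$$
$$\tfrac12\tfrac d{dt}|We|^2\le-\langle We,W\Omega e\rangle\le-M^{-1}|We|^2+6M^2\alpha|We||e| .$$
The second line uses (7). The first line gives $\limsup_t|e(t)|\le(1+M^2)|v-v'|$. The second then gives $\limsup_t|We(t)|\le C\alpha|v-v'|$.

The joint laws of the two diffusions have fixed marginals, so they are tight. Any weak limit as $t\to\infty$ couples the two conditional laws in such a way that $|b_A-b_A'|\le C\alpha|v-v'|$ almost surely.

*Step 3: conclusion.* Let $U(X,y_A,b_A)$ be square integrable, and smooth with compact support in $b_A$. Put $G(v)=E(U\mid X,y_{A'},b_{[K]\setminus A'}=v)$, which is smooth in $v$. Letting $v'\to v$ in the coupling gives
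$$|\nabla G(v)|\le C\alpha\,E(|\nabla_bU|\mid X,y_{A'},v).$$
Apply (4) to the density (8) and average over $(X,y_{A'})$. This gives $\|G-\Pi_{A'}U\|_2\le C\alpha\|\nabla_bU\|_2$.

Given $X$ and $v$, the outer responses are independent of $(y_{A'},b_{A'})$. Hence $G=E(U\mid X,y,v)$ and $\Pi G=\Pi U$. Therefore
$$\|\Pi U-\Pi_{A'}U\|_2=\|\Pi(G-\Pi_{A'}U)\|_2\le C\alpha\|\nabla_bU\|_2 .$$
Apply this to $U_A[h]\chi(b_A/r)$, where $\chi$ is a smooth cutoff equal to one near zero, and let $r\to\infty$. By Lemma S2 the bound becomes $C\alpha|h|$. This constant does not depend on $k_0$ or $\alpha$, so we may take $\alpha=\varepsilon/C$. ∎

*Proof of Lemma 2.* For $A\supset A_0(u)$, put $\psi_A=(F_A^{-1}S_A)_u$ and
$$V_A=(F_A^{-1})_{uu}=\max_h\big\{2h_u-\|\Pi_AU_A[h]\|_2^2\big\}.\tag{9}$$
If $A\subset B$ and $h_A$ is the restriction of $h$ to the parameters of $A$, then
$$E(U_B[h]\mid X,y_A,b_A)=U_A[h_A].\tag{10}$$
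Hence $E(\psi_A\,h^TS_B)=h_u$. Take $h=F_B^{-1}e_u$, where $e_u$ is the coordinate vector. This gives $E(\psi_A\psi_B)=V_B$, and so $\|\psi_A-\psi_B\|_2^2=V_A-V_B$. This proves the identity in the lemma, and shows that $V_A$ decreases as $A$ grows.

Fix an integer $L$. Apply Lemma S3 repeatedly, with $\varepsilon=L^{-1/2}$, to obtain sets $A_0(u)=B_0\subset B_1\subset\dots\subset B_L=B$. All of $B$ lies within $R$ $\tau$-links of $A_0(u)$, where $R$ and $\tau$ do not depend on $n$, $K$ or $u$.

Let $h=F_B^{-1}e_u$. Then $h_u=V_B$, and $|h|\le C$ by Lemma 1. By (10), the variables $U_l=U_{B_l}[h_{B_l}]$ form a martingale, and $\|U_L\|_2\le C$. Its increments are orthogonal, so some $l<L$ satisfies $\|U_{l+1}-U_l\|_2\le CL^{-1/2}$. For this $l$, Lemma S3 and (10) give
$$\begin{aligned}\|\Pi U_l\|_2&\le\|\Pi_{B_{l+1}}U_{l+1}\|_2+CL^{-1/2}\\&=\|\Pi_{B_{l+1}}U_L\|_2+CL^{-1/2}\le V_B^{1/2}+CL^{-1/2}.\end{aligned}$$

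Next, $U_l$ is also a complete-data score of the full model. Write $A=B_l$, and let $H_A$ be the matrix component of $h_A$. Define $h'$ by $h_k'=h_k1\{k\in A\}$ and
$$H'=\Sigma_{\cdot A}\Sigma_A^{-1}H_A\Sigma_A^{-1}\Sigma_{A\cdot}.$$
This is a valid direction because $\Sigma$ is unstructured in the oracle model. It satisfies $h'_A=h_A$, and (5) shows that $U_{[K]}[h']=U_l$. Using $h'$ in (9),
$$V_{[K]}\ge2V_B-(V_B^{1/2}+CL^{-1/2})^2\ge V_B-CL^{-1/2}.$$
The constant does not depend on $L$. Take $L$ large and use monotonicity to pass to any superset of $B$. ∎

### S.4 Proof of Theorem 1

*Part (b).* Apply Lemma S1 to each response and each candidate support, enlarged by $\mathcal D_k$. There are at most $K(2p)^{s_0}$ cases. Take $x=(s_0+1)\log(2Kp)+x_n$, with $x_n\to\infty$ and $x_n=o(n\lambda^2)$. With probability tending to one, every coefficient in Step 1 has error less than $\lambda$. By (C5), all supports are then correct.

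*Part (c).* By (b), it suffices to analyze Steps 2–4 with the true supports, and then intersect with the event of correct selection. With the true supports, the two subsamples are used independently.

By (C4), we can choose $\epsilon_n$ with $m^4\epsilon_n\to0$ and $\log(2Kp)=o(N\epsilon_n^2)$. Let $\mathcal E'_n$ be the event that both of the following hold:

- every coordinate of $\bar\Psi$ is within $\epsilon_n$ of the truth;
- for every $|A|\le m$, every entry of $N^{-1}\sum_{i\le N}F_A(\theta^0\mid X_i)-F_A$ is at most $m^{1/2}\epsilon_n$ in absolute value.

The first has probability tending to one by Lemma S1. So does the second, by Hoeffding's inequality and a union bound over at most $Cm^4(2K)^m$ entries.

Condition on the first $N$ individuals, and suppose that $\mathcal E'_n$ occurs. All bounds below are uniform in this conditioning and in $u$. Put $A=A(u)$, whose parameter has dimension at most $Cm^2$.

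*The neighborhood is large enough.* Fix $\tau$ and $R$. For large $n$, all errors $|\bar\Sigma_{rs}-\Sigma^0_{rs}|$ are below $\tau/4$. If $s$ is $\tau$-linked to $r$, then every response ranked at least as high as $s$ is $\tau/2$-linked to $r$. There are at most $4qM^2/\tau^2$ such responses. Since $t\to\infty$, every $\tau$-link is eventually an arrow, and $t\ge R$. Lemma 2 therefore gives
$$\|\psi_A-\psi_{[K]}\|_2=o(1).\tag{11}$$

*The function $g$ is close to $\psi_A$.* Projection on $\Theta_A$ does not increase the distance to $\theta^0$, so $|\bar\theta-\theta^0|\le Cm\epsilon_n$. Lemmas 1 and S2 give
$$\|\hat F_A^{-1}-F_A^{-1}\|\le Cm^{5/2}\epsilon_n .$$
Together with (11) and the identity in Lemma 2, this proves the claim about $\hat V_u$.

Let $\psi^c$ be $\psi_A$ clipped to $[-m^2,m^2]$. Clipping a number $a$ to $[-c,c]$ is 1-Lipschitz in each of $a$ and $c$. Apply this with $c=m^2f_\theta^{1/2}$. By Lemma S2, for each $X$, the functions $gf_{\bar\theta}^{1/2}$ and $\psi^cf_{\theta^0}^{1/2}$ are within $Cm^3\epsilon_n$ in $L^2$ of the dominating measure. So are $gf_{\bar\theta}^{1/2}$ and $gf_{\theta^0}^{1/2}$. Finally, $\|\psi^c-\psi_A\|_2\le\|\psi_A\|_4^2/m^2$. Hence
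$$\|g-\psi_A\|_2\le C(m^3\epsilon_n+m^{-2})=o(m^{-1}).\tag{12}$$

*Expansion of (1).* Let $\mathbb P$ denote the average over $i>N$. Put $\mu(X,\theta)=E_\theta(g\mid X)$ and $\delta=\tilde\theta-\theta^0$. Lemma S1 and Minkowski's inequality give $\|\delta\|_4\le Cmn^{-1/2}$. Lemma S2 gives $|\nabla\mu|+\|\nabla^2\mu\|\le Cm^2$ on $\Theta_A$. With $D=\mathbb P\nabla\mu(X,\theta^0)$, Taylor's theorem yields
$$\hat\Psi_u-\Psi_u^0=\mathbb P\{g-\mu(X,\theta^0)\}+(e_u-D)^T\delta+O(m^2|\delta|^2).$$
We have $E(D)=E(gS_A)$ and $E(\psi_AS_A)=e_u$. By (12) and Lemma 1, $|E(D)-e_u|=o(m^{-1})$. Also $\|D-E(D)\|_4\le Cm^2n^{-1/2}$, since $D$ is an average of independent vectors of norm at most $Cm^2$. The last two terms of the expansion thus have $L^2$ norm
$$o(n^{-1/2})+O(m^4/n)=o(n^{-1/2}).$$

The variable $g-\mu(X,\theta^0)-\psi_{[K]}$ is $g-\psi_{[K]}$ centered given $X$. By (11) and (12), its average has $L^2$ norm $o(n^{-1/2})$. Unconditionally, $n^{1/2}\mathbb P\psi_{[K]}-Z_u$ has mean zero and variance $V_{[K]}N/(n-N)=o(1)$. This proves (c), with $\mathcal E_n$ the intersection of $\mathcal E_n'$ and the event of correct selection.

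*Part (a).* Normalize so that $|a|=1$. By (c) and Minkowski's inequality, $n^{1/2}a^T(\hat\Psi_1-\Psi_1^0)=a^TZ+o_p(1)$. By Lemmas 1 and S2, $a^TF^{-1}S$ has variance bounded away from zero and a bounded fourth moment. Lyapunov's theorem completes the proof. ∎

### S.5 Proof of Theorem 2

We first verify (C2) for the basic model. On the admissible set, the probits of the two cumulative cell probabilities determine each mean and total variance in a Lipschitz manner. The derivative of a bivariate normal distribution function in its correlation is its density, which is bounded below on the relevant compact set. The within-response and between-response correlations are therefore also Lipschitz functions of the cell probabilities. These quantities determine all the parameters, and Pinsker's inequality gives (C2).

In both parts the intercepts are zero and the $\phi_k$ are fixed. The covariate and the individual means $\bar y_k$ are then sufficient.

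*Part (a).* Take $\Sigma=I/2$ and $\phi_k=1$. Let $P_0$ have all slopes zero, and let $P_k$ have slope $\beta_*$ for response $k$ only. Under $P_0$ the likelihood ratios are independent given the covariates. The chi-squared divergence of $K^{-1}\sum_kP_k$ from $P_0$ is therefore
$$(e^{n\beta_*^2}-1)/K\le K^{-1/2}\to0.$$
Consistent selection would distinguish these two laws, which is impossible.

*Part (b).* Choose $0<r_0\le1/2$ with $r_0^2\le\lim_j\rho(j)$. For $\gamma\in\mathbb R^{K-1}$ with $|\gamma|\le r_0$, let
$$\bar y_{-1}\sim N(0,I),\qquad\bar y_1=\beta x+\gamma^T\bar y_{-1}+\zeta,\qquad\zeta\sim N(0,1),$$
with $x$, $\bar y_{-1}$ and $\zeta$ independent. The conditional covariance $\Gamma$ of $\bar y$ has eigenvalues in $[1/4,9/4]$. Taking $\phi_k=1/4$ and $\Sigma=\Gamma-I/8$ gives a basic model satisfying (C1) and (2) for $\beta$ near one. The oracle variance for $\beta$ is $1/(\Gamma^{-1})_{11}=1$.

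Suppose an estimator satisfies Theorem 1(a) along all such sequences. Comparing it with one gives a test of $\beta=1-n^{-1/2}$ against $\beta=1+n^{-1/2}$. The sum of its error probabilities tends to $2\Phi(-1)$ uniformly in $|\gamma|\le r_0$, where $\Phi$ is the standard normal distribution function. The same limit holds under the prior $\gamma\sim N\{0,c^2I/(K-1)\}$ with $c=r_0/2$, because $P(|\gamma|\le r_0)\to1$.

Let $\mathbf x$ be the $n$-vector of covariates, and let $Y$ be the $n\times(K-1)$ matrix of the other responses. Under the prior, given $(\mathbf x,Y)$, the first response vector has law $N(\beta\mathbf x,I+B)$ with $B=c^2YY^T/(K-1)$. By the Neyman–Pearson lemma, the error sum is at least $2E\Phi(-T^{1/2})$, where $T=\mathbf x^T(I+B)^{-1}\mathbf x/n$.

Now $E\operatorname{tr}B=c^2n$ and $E\operatorname{tr}B^2=c^4n(n+K)/(K-1)=O(n)$. The Cauchy–Schwarz inequality gives
$$1-E(T)=\frac1nE\operatorname{tr}\{B(I+B)^{-1}\}\ge\frac{(E\operatorname{tr}B)^2}{n\,E(\operatorname{tr}B+\operatorname{tr}B^2)}\ge c'>0 .$$
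The function $T\mapsto\Phi(-T^{1/2})$ is convex and decreasing. The error sum is therefore at least $2\Phi\{-(1-c')^{1/2}\}>2\Phi(-1)$, a contradiction. ∎
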